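# Averaged density ratio separations and dimension-free bounds for posterior robustness

Claude

*Autonomous unpublished manuscript*

**Abstract** Smith and Rigat (2012) bound the variation distance between two posteriors with a common likelihood through the oscillation of the log prior ratio on a set of high posterior mass. This paper replaces that oscillation by a smaller quantity, an average difference along short line segments. Fix two continuous priors on a convex parameter set. Consider all likelihoods for which the first posterior has a given exponential concentration scale and a given, possibly infinite, upper bound on the curvature of its log density. The largest posterior variation distance over this class is shown to agree with the new separation, truncated at one, up to absolute constants in every dimension. Necessary and sufficient conditions for uniform merging over these classes follow. For log-concave posteriors the condition is vanishing mean oscillation along segments, so the log prior ratio need be neither bounded nor uniformly continuous. We apply the results to the Laplace and horseshoe priors, for which the earlier bound is infinite.

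**Keywords** Bayesian robustness · Density ratio class · Mean oscillation · Needle decomposition · Total variation · Horseshoe prior

## 1 Introduction

A prior used in practice only approximates the beliefs it is meant to express, so it matters which errors in it survive the data. Gustafson and Wasserman (1995) showed that the variation distance between priors is a poor guide to this question. Sprungk (2020) and Cvetković and Lie (2025) give general stability estimates in such global distances, with constants that deteriorate as the posterior concentrates. A local approach, built on the separation of DeRobertis (1978), was developed by Smith and Rigat (2012) and applied to Bayesian networks by Smith and Daneshkhah (2010).

Let $f_0$ be the *functioning* prior, which is used in the analysis, and $g_0$ the *genuine* prior, both on $\Theta\subseteq\mathbb R^k$. Write $f_n,g_n$ for their posterior densities under a common likelihood, $F_n,G_n$ for the corresponding measures, and $d_V(f,g)=\int|f-g|$. With $h=\log(g_0/f_0)$, put
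$$d^L_A=\sup_{\theta,\phi\in A}|h(\theta)-h(\phi)|,\qquad d^R_A=\exp(d^L_A)-1 .$$
The main result of Smith and Rigat (2012, Theorem 2) is that, for measurable $A\subseteq\Theta$,
$$d_V(f_n,g_n)\le F_n(A)\,d^R_A+2\{1-F_n(A)\}\,d^R_\Theta. \tag{1}$$
The first term can be sharpened by the optimal comparison between $d_V$ and $d^L$ of Cohen and Fausti (2023). For differentiable $h$ there are also bounds on distances between posteriors in terms of $\nabla h$ (Guillin et al. 2009; Ley et al. 2017; Odnoblyudova et al. 2026). These results give sufficient conditions for robustness. They do not determine how robust a given pair of priors is, and a single pole of $g_0$ can make them vacuous.

Here we determine this robustness up to absolute constants. We define a separation $\Delta_A(\beta,\rho)\le d^L_A$ from averages of $h$ on segments of length at most $\rho$. For continuous priors and open convex $A$ we prove
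$$\tfrac1{84}\min\{\Delta_A(\beta,\rho),\tfrac19\}\le \sup d_V(f_n,g_n)\le180\,\Delta_A(\beta,\rho). \tag{2}$$
The supremum is over the likelihoods for which $F_n(A)=1$, Lipschitz functions concentrate exponentially under $F_n$ at scale $\rho$, and $\log f_n-\beta|\theta|^2/2$ is concave. The last requirement is void when $\beta=\infty$. Both inequalities hold for each individual pair of priors and in every dimension. The upper bound is part of a theorem which implies (1) and also covers heavy-tailed posteriors.

Several ideas are borrowed from analysis. Bounded and vanishing mean oscillation are due to John and Nirenberg (1961) and Sarason (1975). In fixed dimension, Sarason (1975) and Korey (1998) relate small mean oscillation of the logarithm of a weight to near constancy of the weight on cubes. The method of deducing dimension-free inequalities from behaviour on segments follows Lovász and Simonovits (1993), Nazarov et al. (2003) and Fradelizi (2009). We use it in the form due to Klartag (2017), together with his idea of controlling the size of the segments through a Lipschitz guiding function. The contributions here are the separation $\Delta_A$, the estimate which matches it to the curvature of the posterior, and the characterisation (2).

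Section 2 defines the separations and Sect. 3 derives three of their properties. Section 4 proves a concentration inequality for $h$. Section 5 contains the bounds on variation distance, Sect. 6 applies them to the horseshoe prior, and Sect. 7 discusses their scope.

## 2 Averaged density ratio separations

Throughout, $\Theta$ is open, $f_0:\Theta\to(0,\infty)$ is continuous, and $g_0:\Theta\to[0,\infty]$ is continuous and almost everywhere positive. Thus $g_0$ may have zeros and poles, and $h$ is finite almost everywhere. We set $|h(\theta)-h(\phi)|=0$ when the two values are the same infinity. A likelihood is any non-negative Borel function for which both posteriors are proper, so that $g_n\propto e^hf_n$. Nothing is assumed about how the data arise. The letters $c,C$ denote positive absolute constants.

For $\beta\in[0,\infty]$ and $D>0$ let
$$\ell(D)=\min\{D,1/(\beta D)\},$$
with $1/0=\infty$ and $1/\infty=0$. The *end pieces* of a closed segment of length $D$ are the two subsegments of length $\ell(D)$ starting at its endpoints. They may overlap or coincide.

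**Definition 1** Let $A\subseteq\Theta$ be open and convex, and let $\rho>0$. The *averaged separation* of $f_0$ and $g_0$ is
$$\Delta_A(\beta,\rho)=\sup_S\,\mathbb E\,|h(U)-h(V)|, \tag{3}$$
where $S$ ranges over closed segments in $A$ of length at most $\rho$, and $U,V$ are independent and uniform on the two end pieces of $S$. We put $\Delta_A(\beta,0)=0$.

At $\beta=\infty$ this is the modulus of continuity of $h$ on $A$. At $\beta=0$ both points are uniform on all of $S$, and (3) measures mean oscillation. In every case $\Delta_A(\beta,\rho)$ is non-decreasing in $\rho$ and
$$\Delta_A(\beta,\rho)\le\Delta_A(\infty,\rho)\le d^L_A .$$

*Example 1* Take two gamma priors on $\Theta=(0,\infty)$ with equal rates and with shapes differing by $\gamma\neq0$. Then $h=\gamma\log\theta$ up to a constant, so $\Delta_\Theta(\infty,\rho)=\infty$ for every $\rho$. The expectation in (3) increases as $S$ slides towards the origin, which gives $\Delta_\Theta(0,\rho)=|\gamma|$. Letting $S$ approach $[0,\rho]$ and comparing the means of $\log U$ and $\log V$ gives $\Delta_\Theta(\beta,\rho)\ge|\gamma|\log_+(\beta\rho^2)$.

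## 3 Three properties of $\Delta_A(\beta,\rho)$

We identify a segment $I$ with an interval by arc length. We write $\operatorname{av}_I$ for the uniform average over $I$, and $h_I=\operatorname{av}_Ih$.

### 3.1 Isoseparation and truncation

Adding a constant to $h$ does not change (3). Hence a likelihood which is positive on $A$ leaves $\Delta_A$ unchanged, as it does $d^L_A$.

Let $h^T=\max\{-T,\min(h,T)\}$. This function is bounded and continuous, and $|h^T(\theta)-h^T(\phi)|$ increases to $|h(\theta)-h(\phi)|$ as $T\to\infty$. By monotone convergence, (3) computed for $h^T$ increases to $\Delta_A(\beta,\rho)$. In the rest of this section $h$ is therefore any bounded continuous function on $A$.

### 3.2 Exponential integrability and changes of scale

Let $\beta<\infty$, and let $\delta>0$ satisfy $\delta\ge\Delta_A(\beta,\rho)$. Call a segment in $A$ *short* if its length is at most $\min\{\rho,\beta^{-1/2}\}$. The end pieces of any segment of length at most $\rho$ are short. A short segment $I$ equals both of its own end pieces, so $\operatorname{av}_I|h-h_I|\le\delta$.

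We use the John–Nirenberg inequality with the constants of Korenovskii and Lerner (Lerner 2013). It states that if $\operatorname{av}_J|h-h_J|\le\delta$ for every subinterval $J$ of $I$, then
$$\operatorname{av}_I\mathbf 1\{|h-h_I|>t\}\le\tfrac12e^{4/e}\exp\{-2t/(e\delta)\},\qquad t>0 .$$
Since $\frac12e^{4/e}<2.2$, integration in $t$ gives, for short $I$,
$$\operatorname{av}_Ie^{|h-h_I|/(e\delta)}\le3.2,\qquad \operatorname{av}_Ie^{|h-h_I|/(10\delta)}\le1.35,\qquad \operatorname{av}_I(h-h_I)^2\le8.2\,\delta^2. \tag{4}$$

The means of $h$ over the two halves of a short $I$ deviate from $h_I$ by opposite amounts, so each deviates by at most $\delta$. Suppose that $I,J$ are adjacent, collinear and short, with equal lengths. Passing through their two inner halves and the union of these halves gives
$$|h_I-h_J|\le4\delta. \tag{5}$$

Two comparisons follow. For integers $N\ge1$ and $\beta<\infty$,
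$$\Delta_A(0,N\rho)\le4N\Delta_A(0,\rho),\qquad \Delta_A(\beta,\rho)\le7\{1+\log_+(\beta\rho^2)\}\Delta_A(0,\rho). \tag{6}$$
To prove them, use (4) and (5) for the parameter value zero, with $\delta>\Delta_A(0,\rho)$. For the first, cut $S$ into $N$ equal parts and condition on the parts containing $U$ and $V$. This bounds the expectation in (3) by $2\delta+4(N-1)\delta$. For the second, let $S$ have length $D\le\rho$. Jensen's inequality and the first bound in (4) give
$$\mathbb E|h(U)-h_S|\le e\delta\log\{3.2\,D/\ell(D)\},$$
and likewise for $V$. Add the two bounds and let $\delta$ decrease to $\Delta_A(0,\rho)$.

By Sect. 3.1, (6) also holds for unbounded $h$. Example 1 shows that the logarithm is needed.

### 3.3 Reflection property

We shall compare values of $h$ at points which are mirror images in the midpoint of a segment. Let $(\Phi,W)$ be either of the pairs
$$\Phi(x)=x,\qquad W(D)=6\,\Delta_A(\beta,D), \tag{7}$$
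$$\Phi(x)=e^{x/(20\delta)},\qquad W(D)=3e^{D/(2\rho)}, \tag{8}$$
where $\delta>0$ and $\delta\ge\Delta_A(\beta,\rho)$. In both cases $\Phi$ is convex, both functions are non-decreasing, and $\Phi(0)\le W(0)$.

**Lemma 1** *Let $h$ be bounded and continuous on $A$. If $\beta<\infty$, there is a function $\eta$, bounded away from zero on compact subsets of $(0,\infty)$ and with $\eta(D)\le\min\{D/2,1/(\beta D)\}$, such that every segment $[s,t]\subset A$ of length $D$ satisfies*
$$\frac1{\eta(D)}\int_0^{\eta(D)}\Phi\big(|h(s+x)-h(t-x)|\big)\,dx\le W(D). \tag{9}$$
*If $\beta=\infty$, then $\Phi(|h(s)-h(t)|)\le W(D)$.*

*Proof* Put $z=D/\rho$ and $N=\lceil z\rceil<1+z$. For $\beta=\infty$ the claim is immediate for (7). For (8) it follows from $|h(s)-h(t)|\le N\delta$.

Let $\beta<\infty$ and $\eta_1=\min\{D/2,1/(\beta D)\}$, so that $\ell(D)/2\le\eta_1\le\ell(D)$. For any subsegments $I,J$,
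$$|h(s+x)-h(t-x)|\le|h(s+x)-h_I|+|h_I-h_J|+|h_J-h(t-x)|. \tag{10}$$
For (7), take $I,J$ to be the end pieces of $[s,t]$. Each term on the right has average at most $\Delta_A(\beta,D)$ over $0\le x\le\ell(D)$. Thus (9) holds with $\eta=\eta_1$.

For (8), cut $[s,t]$ into $N$ equal parts. Their end pieces are short and have length $\ell'=\ell(D/N)$. Take $I=[s,s+\ell']$ and $J=[t-\ell',t]$. The means over the two end pieces of one part differ by at most $\delta$, and (5) applies at each junction. Hence
$$|h_I-h_J|\le N\delta+4(N-1)\delta\le(1+5z)\delta .$$
By (10), the Cauchy–Schwarz inequality and (4), the integrand in (9) has average at most $1.35\,e^{(1+5z)/20}$ over $[0,\ell']$.

Take $\eta=\min\{\eta_1,\ell'\}$. This is locally bounded away from zero because $\min\{D,\rho/2\}\le D/N\le D$. Moreover
$$\ell'/\eta\le\max\{1,2/N,N\}\le\max\{2,1+z\}\le2e^{z/4}.$$
The left side of (9) is therefore at most $2.7\,e^{1/20}e^{z/2}\le3e^{z/2}$. □

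## 4 Posterior shape and concentration of the log prior ratio

Two features of the functioning posterior enter our bounds. The first limits its departure from log-concavity.

**Definition 2** Let $\beta<\infty$ and $b\ge0$. A probability measure on an open convex set $A$ is *$(\beta,b)$-regular* if it has a Borel density
$$q(\theta)\exp\{\beta|\theta|^2/2+w(\theta)\},$$
where $q\ge0$ is log-concave and $0\le w\le b$. Every probability measure with a density is called $(\infty,b)$-regular.

For instance, $\nabla^2\log f\preceq\beta\,\mathrm{Id}$ on $A$ gives $(\beta,0)$-regularity, so several modes are allowed.

The second feature is concentration. For non-decreasing $W\ge0$ put
$$\Gamma_F(W)=\sup_u\,\inf_{a\in\mathbb R}\int W(4|u-a|)\,dF,$$
where $u$ ranges over the 1-Lipschitz functions on $\mathbb R^k$. For any point $\theta_0$, this is at most $\int W(4|\theta-\theta_0|)\,dF$.

**Definition 3** A probability measure $F$ has *spread at most $\rho$* if
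$$\sup_u\inf_a\int e^{2|u-a|/\rho}\,dF\le e .$$

The spread can be bounded in three standard ways.

* **(S1)** If $F$ is carried by a set of diameter $\rho$, its spread is at most $\rho$. Take $a$ to be the midrange of $u$ on that set.
* **(S2)** If $f(\theta)e^{|\theta|^2/(2\sigma^2)}$ is log-concave, then $\int e^{\lambda u}dF\le e^{\lambda^2\sigma^2/2}$ for centred 1-Lipschitz $u$ and real $\lambda$ (Ledoux 2001). Since $2e^{2/9}<e$, the spread is at most $3\sigma$.
* **(S3)** If $F$ has Poincaré constant $C_P$, its spread is at most $C\sqrt{C_P}$ (Gromov and Milman 1983). For log-concave $F$, the recent proof of the Kannan–Lovász–Simonovits conjecture bounds $C_P$ by an absolute multiple of the largest eigenvalue of the covariance matrix (Bizeul et al. 2026, Theorem 1.1, building on work of Song and Zhang).

Theorems 1–3 below do not use (S3).

We need the following Euclidean case of Klartag (2017, Theorems 1.4 and 1.5). Let $k\ge2$, let $A$ be bounded, open and convex, and let $\varphi\in L^1(A)$ have integral zero. Then there are a 1-Lipschitz function $u$, a set $Z\subseteq A$ on which $\varphi=0$ almost everywhere, and a disintegration $\int\mu_I\,d\nu(I)$ of Lebesgue measure on $A\setminus Z$. For $\nu$-almost every $I$:

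* $I$ is an open segment in $A$, and $u$ is an arc length coordinate on it;
* $\mu_I$ has a log-concave density on $I$;
* $\int\varphi\,d\mu_I=0$.

We write $Fh=\int h\,dF$.

**Lemma 2** *Let $F$ be $(\beta,b)$-regular on an open convex set $A$, and let $h$ be bounded and continuous on $A$. For either pair (7) or (8),*
$$\int\Phi(|h-Fh|)\,dF\le4e^{1+2b}\,\Gamma_F(W). \tag{11}$$

*Proof* We begin in one dimension. Let $X,Y$ be independent with a $(\beta,b)$-regular law $P$ on an open interval of a line, contained in $A$. We claim that
$$\mathbb E\,\Phi(|h(X)-h(Y)|)\le2e^{1+2b}\,\mathbb E\,W(2|X-Y|). \tag{12}$$
For $\beta=\infty$ this follows directly from Lemma 1.

For $\beta<\infty$, the density of $P$ lies between $p$ and $e^bp$, where $p(t)=q(t)e^{\beta t^2/2}$ and $q$ is extended by zero. It suffices to prove (12) for integrals against $p\otimes p$, with the constant $2e$. Write the two points as $m-y$ and $m+y$ with $y>0$. Then
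$$p(m-y)p(m+y)=e^{\beta m^2}\,e^{\beta y^2}\,q(m-y)q(m+y).$$
The product $q(m-y)q(m+y)$ is even and log-concave in $y$, hence non-increasing for $y>0$. By integrating over its level sets, it is enough to show
$$\int_0^r\Phi\big(|h(m-y)-h(m+y)|\big)e^{\beta y^2}dy\le2e\int_0^rW(4y)e^{\beta y^2}dy. \tag{13}$$
By monotone convergence we may assume that $[m-r,m+r]$ is a compact segment in $A$.

Put $y_0=r$ and $y_{j+1}=y_j-\eta(2y_j)\ge0$, stopping if zero is reached. Since $\eta$ is locally bounded away from zero, the blocks $(y_{j+1},y_j]$ partition $(0,r]$. On each block $e^{\beta y^2}$ varies by a factor of at most $e$, because
$$\beta(y_j^2-y_{j+1}^2)\le2\beta y_j\,\eta(2y_j)\le1 .$$
By (9) for the segment $[m-y_j,m+y_j]$, the factor $\Phi(\cdot)$ has average at most $W(2y_j)\le W(2r)$ on that block. The left side of (13) is therefore at most
$$eW(2r)\int_0^re^{\beta y^2}dy\le2eW(2r)\int_{r/2}^re^{\beta y^2}dy\le2e\int_{r/2}^rW(4y)e^{\beta y^2}dy .$$
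This proves (13) and hence (12).

For any real $a$ we have $W(2|X-Y|)\le W(4|X-a|)+W(4|Y-a|)$. Together with Jensen's inequality in $Y$, (12) gives
$$\mathbb E\,\Phi(|h(X)-Ph|)\le4e^{1+2b}\,\mathbb E\,W(4|X-a|). \tag{14}$$
This settles $k=1$.

Now let $k\ge2$, let $A$ be bounded, and let $f$ be the density in Definition 2. Apply Klartag's theorem to $\varphi=(h-Fh)f$. For almost every $I$, the measure $f\mu_I$ is finite. If it is not zero, its normalisation $P$ satisfies $Ph=Fh$. Also $P$ is $(\beta,b)$-regular, since $\mu_I$ has a log-concave density and $|\theta|^2-u(\theta)^2$ is affine along $I$. By (14),
$$\int\Phi(|h-Fh|)f\,d\mu_I\le4e^{1+2b}\int W(4|u-a|)f\,d\mu_I .$$
On $Z$ we have $h=Fh$ almost everywhere with respect to $F$. The corresponding inequality over $Z$ thus follows from $\Phi(0)\le W(0)$. Integrating over $I$, adding the contribution of $Z$ and taking the infimum over $a$ gives (11).

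If $A$ is unbounded, condition $F$ on $A_j=A\cap\{|\theta|<j\}$. This preserves regularity and increases $\Gamma_F(W)$ by a factor of at most $1/F(A_j)$. Let $j\to\infty$ and use bounded convergence on the left of (11). □

**Theorem 1** *Let $A\subseteq\Theta$ be open and convex, and let $F$ be $(\beta,b)$-regular on $A$ with spread at most $\rho$. If $\Delta_A(\beta,\rho)\le\delta$ with $0<\delta<\infty$, then $h=\log(g_0/f_0)$ is $F$-integrable and*
$$\int\exp\Big\{\frac{|h-Fh|}{20\delta}\Big\}\,dF\le12\,e^{2+2b}. \tag{15}$$

*Proof* For the pair (8), Definition 3 gives $\Gamma_F(W)\le3e$. Lemma 2 then proves (15) for each truncation $h^T$. The means $Fh^T$ stay bounded as $T\to\infty$: otherwise Fatou's lemma would contradict this bound, since $h$ is finite almost everywhere. The $h^T$ are therefore uniformly integrable and $Fh^T\to Fh$. Fatou's lemma now gives (15). □

## 5 Variation distance and averaged separations

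Let $F_{n,A}$ denote $F_n$ conditioned on $A$, and let $f_{n,A},g_{n,A}$ be the two conditional posterior densities.

**Theorem 2** *Take any likelihood and any measurable $A\subseteq\Theta$ with $F_n(A)=1-\epsilon>0$, and put $R=d^R_\Theta$. Then*
$$d_V(f_n,g_n)\le(1-\epsilon)\,Q+\frac{2\epsilon R}{1+\epsilon R}, \tag{16}$$
*where the last term is $0$ if $\epsilon=0$, and is $2$ if $\epsilon>0$ and $R=\infty$. One may always take*

*(i) $Q=2\tanh(d^L_A/4)$.*

*If $A$ is open and convex and $F_{n,A}$ is $(\beta,b)$-regular, one may also take*

*(ii) $Q=(180+80b)\,\Delta_A(\beta,\rho)$, provided $F_{n,A}$ has spread at most $\rho$;*

*(iii) $Q=131\,e^{2b}(1+d^R_A)\,\Gamma_{F_{n,A}}\big(\Delta_A(\beta,\cdot)\big)$, provided $d^R_A<\infty$.*

*Proof* The Appendix shows that (16) holds with $Q$ replaced by $v=d_V(f_{n,A},g_{n,A})$. It also shows that, for $\theta,\phi$ independent with law $F=F_{n,A}$,
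$$v\le\log\mathbb E\,e^{|h(\theta)-h(\phi)|}. \tag{17}$$
It remains to prove $v\le Q$ in each case.

Cohen and Fausti (2023, Corollary 5.2.1) prove that $d_V(f,g)\le2\tanh(H/4)$ whenever $\log(g/f)$ has oscillation at most $H$. This is (i).

For (ii), we may assume that the separation is finite. Let $\delta>\Delta_A(\beta,\rho)$. If $20\delta>1$, then $v\le2<180\delta$. Otherwise (17), Jensen's inequality and Theorem 1 give
$$v\le2\log\int e^{|h-Fh|}dF\le40\delta\,(\log12+2+2b)\le(180+80b)\delta .$$
Now let $\delta$ decrease to $\Delta_A(\beta,\rho)$.

For (iii), $h$ is bounded on $A$, and $e^x-1\le(1+d^R_A)x$ for $0\le x\le d^L_A$. Hence (17) gives
$$v\le(1+d^R_A)\,\mathbb E|h(\theta)-h(\phi)|\le2(1+d^R_A)\int|h-Fh|\,dF .$$
Apply Lemma 2 with the pair (7), and note that $48e<131$. □

Since $2\tanh(d^L_A/4)\le d^R_A/2$, case (i) already implies (1). The substance of the theorem lies in the other two cases. When $\Theta$ is convex and $F_n$ has finite spread, (ii) can be used with $A=\Theta$. The global separation $R$ then disappears. Case (iii) requires no exponential concentration.

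Theorem 1 also controls stronger divergences. In the setting of (ii), let $\Delta_A(\beta,\rho)\le\delta\le1/40$ and $B=12e^{2+2b}$. Expanding the exponential gives $\int e^{\pm2(h-Fh)}dF\le1+1600B\delta^2$. Both $\chi^2$ divergences between $f_{n,A}$ and $g_{n,A}$, and hence both Kullback–Leibler divergences, are then at most $1600B\delta^2$.

The next theorem shows that (ii) has the correct order for every pair of priors.

**Theorem 3** *Let $f_0,g_0$ be as in Sect. 2, let $A\subseteq\Theta$ be non-empty, open and convex, and let $\beta\in[0,\infty]$ and $\rho>0$. Let $\mathcal V$ be the supremum of $d_V(f_n,g_n)$ over all likelihoods for which $F_n$ is carried by $A$, is $(\beta,0)$-regular and has spread at most $\rho$. Then*
$$\tfrac1{84}\min\{\Delta_A(\beta,\rho),\tfrac19\}\le\mathcal V\le180\,\Delta_A(\beta,\rho).$$
*The lower bound remains true if the support of $F_n$ is required to have diameter at most $\rho$.*

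*Proof* The upper bound is Theorem 2(ii) with $\epsilon=b=0$.

For the lower bound, fix $T$ and let $\delta$ be the finite value of (3) for $h^T$. We may assume $\delta>0$. Take a segment $S\subset A$ of length $D<\rho$, let $U,V$ be as in (3), and put $X=h^T(U)-h^T(V)$. By continuity, the supremum of $\mathbb E|X|$ over such segments is $\delta$.

We first construct a law $P$ on $S$ which dominates $\kappa=e^{-1/2}/8$ times the law of $U$, and also $\kappa$ times the law of $V$. If $\beta=\infty$, put mass $1/2$ at each endpoint. If $\beta<\infty$, identify $S$ with $[0,D]$ and give $P$ a density proportional to $\exp\{-\beta x(D-x)/2\}$. This function is at least $e^{-1/2}$ on the end pieces. Its integral is at most
$$\min\Big\{D,\;2\int_0^{D/2}e^{-\beta xD/4}dx\Big\}\le8\,\ell(D),$$
which proves the domination.

Next we thicken $P$ to a law $F^\zeta$ with a density $f^\zeta$. Add an independent uniform point of the ball of radius $\zeta$, taken in $\mathbb R^k$ if $\beta=\infty$ and in the orthogonal complement of $S$ otherwise. In the second case $f^\zeta e^{-\beta|\theta|^2/2}$ is log-concave. For small $\zeta$, the support of $F^\zeta$ is a compact subset of $A$ of diameter at most $\rho$. The bounded likelihood $f^\zeta/f_0$ has functioning posterior $F^\zeta$, and by (S1) it belongs to the class defining $\mathcal V$.

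For this likelihood, $d_V(f_n,g_n)=\int|e^{h-a}-1|\,dF^\zeta$ for some real $a$. Now $|e^x-1|\ge(1-e^{-1})\min(1,|x|)$, and truncation does not increase distances. Therefore
$$\mathcal V\ge(1-e^{-1})\inf_{|a|\le T}\int\min(1,|h^T-a|)\,dF^\zeta .$$
As $\zeta\to0$, $F^\zeta$ converges weakly to $P$. The integrals are 1-Lipschitz in $a$, so they converge uniformly on $[-T,T]$. The domination property and the triangle inequality give
$$\mathcal V\ge\tfrac12(1-e^{-1})\kappa\,\mathbb E\min(1,|X|)\ge\tfrac1{42}\,\mathbb E\min(1,|X|). \tag{18}$$

Finally, $\mathbb EX^2\le18\delta^2$. For $\beta=\infty$ this is immediate. For $\beta<\infty$ it follows from $|\mathbb EX|\le\delta$, independence and the last bound in (4). Since $\min(x,t)\ge x-x^2/(4t)$ for $x\ge0$ and $t>0$,
$$\mathbb E\min(1,|X|)\ge\min\Big\{1,\frac1{9\delta}\Big\}\,\mathbb E\min(9\delta,|X|)\ge\min\Big\{1,\frac1{9\delta}\Big\}\Big(\mathbb E|X|-\frac\delta2\Big).$$
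Taking the supremum over $S$ in (18) gives $\mathcal V\ge\frac1{84}\min(\delta,1/9)$. Let $T\to\infty$ and use Sect. 3.1. □

*Remark 1* Suppose that $\beta=0$, $A=\mathbb R^k$ and $\log f_0$ is $\rho^{-1}$-Lipschitz. Then the same lower bound is reached with Gaussian likelihoods. Centre the likelihood at the midpoint of $S$, with standard deviation $D/2$ along $S$ and $\zeta\to0$ across it. In the coordinate $y$ measured from that midpoint, the limit $P$ has density proportional to $f_0(y)e^{-2y^2/D^2}$. On $S$ this density is at least $e^{-1}/(3D)>\kappa/D$, so the argument for (18) applies.

Two corollaries follow. The first expresses robustness through a familiar posterior summary.

**Corollary 1** *Let $\Theta$ be convex. Consider all likelihoods for which $f_n$ is log-concave and its covariance matrix has largest eigenvalue at most $\sigma^2$. Over this class, with constants independent of $k$ and of the priors,*
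$$c\min\{1,\Delta_\Theta(0,\sigma)\}\le\sup d_V(f_n,g_n)\le C\min\{1,\Delta_\Theta(0,\sigma)\}.$$

*Proof* By (S3) the spread is at most $N\sigma$ for an absolute integer $N$. Theorem 2(ii), the first inequality in (6) and $d_V\le2$ give the upper bound. The lower bound is Theorem 3 with $\beta=0$ and supports of diameter at most $\sigma$. □

By comparison, a ball which holds most of a spherical Gaussian posterior has radius of order $\sigma\sqrt k$. Using such a ball in (1) charges for the full oscillation of $h$ across it.

**Corollary 2** *Let $\Theta$ be convex and fix $b\ge0$.*

*(a) Given $\beta_n$ and $\rho_n$, we have $d_V(f_n,g_n)\to0$ for every sequence of likelihoods making $F_n$ $(\beta_n,b)$-regular with spread at most $\rho_n$ if and only if $\Delta_\Theta(\beta_n,\rho_n)\to0$. Here the parameter space and the priors may vary with $n$.*

*(b) For fixed priors, merging holds along all such sequences with $\rho_n\to0$ and arbitrary $\beta_n$ if and only if $h$ is finite and uniformly continuous.*

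*(c) For fixed priors, merging holds along all such sequences with $\rho_n\to0$ and $\sup_n\beta_n\rho_n^2<\infty$ if and only if $\Delta_\Theta(0,\rho)\to0$ as $\rho\to0$.*

*Proof* Part (a) follows from Theorems 2(ii) and 3. Part (b) is the case $\beta_n=\infty$. In (c), sufficiency follows from the second inequality in (6), and necessity from the choice $\beta_n=0$. □

Part (b) is a version of the necessity statement discussed by Smith and Rigat (2012, Sect. 7). Part (c) covers the usual scaling $\beta_n=O(n)$, $\rho_n=O(n^{-1/2})$. Section 6 shows that its condition is strictly weaker.

*Example 2* As a check against the smooth case, suppose that $|h(\theta)-h(\phi)|\le M|\theta-\phi|^\alpha$ on $\mathbb R^k$, with $0<\alpha\le1$. For log-concave $f_n$, Corollary 1 gives $d_V\le CM\sigma^\alpha$, even if $R=\infty$.

Now let $k=\alpha=1$ and $R<\infty$, so that $\Delta_\Theta(\infty,D)\le\min\{MD,\log(1+R)\}$. Theorem 2(iii) gives $d_V=O(\sigma)$ for any posterior with variance $\sigma^2$. For a Cauchy posterior with scale $\sigma\to0$ it gives $O(\sigma\log(1/\sigma))$. The orders obtained from (1) are $\sigma^{2/3}$ and $\sigma^{1/2}$ (Smith and Rigat 2012, Examples 8 and 9).

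## 6 Application to the horseshoe prior

Suppose that a regression with a positive log-concave likelihood is analysed under independent standard Laplace priors, while the genuine priors are independent standard horseshoe priors (Carvalho et al. 2010). Up to a constant,
$$h(\theta)=\sum_{i=1}^k\{\psi(\theta_i)+|\theta_i|\},\qquad\psi(t)=\log\{e^{t^2/2}E_1(t^2/2)\},$$
where $E_1$ is the exponential integral. The function $\psi$ has a pole at zero. Hence $R=\infty$, and $d^R_A=\infty$ for every set of full measure. The right side of (1) is infinite for every choice of $A$.

With $z=t^2/2$, differentiation gives $-t\psi'(t)=2/\{e^zE_1(z)\}-2z$. The function $e^zE_1(z)$ is at most $1/z$, and is at least each of $1/(1+z)$ and $\frac12\log(1+2/z)$ (Abramowitz and Stegun 1964, 5.1.19–20). Therefore
$$0\le-t\psi'(t)\le\min\Big\{2,\frac4{\log(1+4/t^2)}\Big\}. \tag{19}$$
Also $-t\psi'(t)\sim1/\log(1/|t|)$ as $t\to0$. Thus $\nabla h$ is not locally integrable, and bounds based on its posterior moments are infinite as well.

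Let $\rho<1$, and let $U,V$ be independent and uniform on an interval of length at most $\rho$. Suppose first that the interval lies in $[-2\sqrt\rho,2\sqrt\rho]$. By (19),
$$\mathbb E|\psi(U)-\psi(V)|\le\frac4{\log(1/\rho)}\,\mathbb E\big|\log|U|-\log|V|\big|\le\frac{16}{\log(1/\rho)}.$$
The last step uses Example 1 and, if the interval contains zero, the fact that the law of $|U|$ is at most twice the uniform law on its range. Any other interval avoids $(-\sqrt\rho,\sqrt\rho)$, and $\psi$ oscillates on it by at most $2\sqrt\rho\le16/\log(1/\rho)$.

Segments lying in a coordinate hyperplane contribute zero to (3). On any other segment we sum over coordinates, each term $|\theta_i|$ adding at most $\rho\le1/\log(1/\rho)$. This gives
$$\Delta_\Theta(0,\rho)\le\frac{17k}{\log(1/\rho)} .$$
Let $\sigma_n^2<1$ be the largest eigenvalue of the posterior covariance matrix under the Laplace prior. Corollary 1 yields
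$$d_V(f_n,g_n)\le\frac{Ck}{\log(1/\sigma_n)} . \tag{20}$$
This holds wherever the posterior concentrates, including on the poles. For fixed $k$, the two analyses merge whenever $\sigma_n\to0$.

For fixed $k$ the order in (20) is also the worst-case order. On the segment $\{(t,1,\dots,1):0\le t\le\rho\}$, the event $U\le\rho/4$, $V\ge\rho/2$ has probability $1/8$. On this event,
$$h(U)-h(V)\ge\psi(\rho/4)-\psi(\rho/2)-\rho\sim\frac{\log2}{\log(1/\rho)} .$$
For small $\rho$, Remark 1 then supplies Gaussian likelihoods with $d_V(f_n,g_n)\ge c/\log(1/\rho)$. They have $\sigma_n\le\rho$, by the moment generating function bound in (S2).

## 7 Discussion

The roughness of a prior ratio affects the posterior only at the resolution which the likelihood can achieve. An unrestricted likelihood can isolate two nearby points, so the modulus of continuity of $h$ governs the worst case. A log-concave posterior must also cover the segment between the points, and then only mean oscillation matters. The parameter $\beta$ interpolates between these situations.

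The optimality proved here has limits. Theorem 3 concerns the worst likelihood in a class, and its extremal posteriors are thin in most directions. A particular data set may give a much smaller distance, and for smooth priors a bound using the posterior average of $|\nabla h|^2$ may then be better. No optimality is claimed for Theorem 2(iii), for the tail term in (16), or for the dependence on $b$. The absolute constants have not been optimised, so case (i) may be numerically preferable in small problems. Finding the sharp constants in (2) remains open.

## 8 Appendix

To prove (17), put $m=\mathbb Ee^{|h(\theta)-h(\phi)|}$, which we may assume finite. Since $(g_{n,A}/f_{n,A})(\theta)=1/\mathbb E_\phi e^{h(\phi)-h(\theta)}$, Jensen's inequality gives
$$1-\frac v2=\mathbb E_\theta\min\Big\{1,\frac{g_{n,A}}{f_{n,A}}(\theta)\Big\}\ge\mathbb E_\theta\frac1{\mathbb E_\phi e^{(h(\phi)-h(\theta))_+}}\ge\frac1{\mathbb Ee^{(h(\phi)-h(\theta))_+}}=\frac2{1+m}.$$
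The last equality uses the symmetry of $h(\phi)-h(\theta)$. Hence $v\le2(m-1)/(m+1)\le\log m$.

To prove (16) with $v$ in place of $Q$, we split the integral as Smith and Rigat (2012) do:
$$d_V(f_n,g_n)\le F_n(A)\,v+|F_n(A^c)-G_n(A^c)|+\int_{A^c}|f_n-g_n| .$$
The last two terms sum to $2\sup_{E\subseteq A^c}|F_n(E)-G_n(E)|$. This is at most $2$, and it vanishes if $\epsilon=0$.

Let $R<\infty$ and $x=F_n(E)\le\epsilon$. The odds of $E$ under the two posteriors differ by a factor of at most $1+R$. Consequently
$$-\frac{Rx(1-x)}{1+R(1-x)}\le G_n(E)-x\le\frac{Rx(1-x)}{1+Rx}.$$
Both fractions are at most $Rx/(1+Rx)\le\epsilon R/(1+\epsilon R)$, which completes the proof.
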